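# Towards Understanding the Flat Directions of AdamW: A Parity Law for Its Posterior Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes comparison of AdamW with $\ell_2$-regularized Adam ($\ell_2$-Adam) rests on the log-determinant of a stationary covariance. When the Hessian has rank $r<d$, the covariance formulas used in that comparison are singular. We determine what the two algorithms do in the missing directions, for least squares with label noise and small learning rates. The spectrum of the limiting covariance is a staircase in powers of $\beta_2$, the weight of the newest squared gradient. Its steps lie near $r^2,r^4,\dots$ for AdamW and near $r,r^3,\dots$ for $\ell_2$-Adam. For generic data with $r^{p-1}\ll d\lesssim r^p$, the bulk of the eigenvalues has order $\beta_2^{\lceil p/2\rceil-1}$ for AdamW and $\beta_2^{\lfloor p/2\rfloor}$ for $\ell_2$-Adam, with dimension-free constants. Consequently, decoupling the weight decay lowers the PAC-Bayes complexity by $\frac d2\log\frac1{\beta_2}+O(d)$ when $p$ is even, and changes it by only $O(d)$ when $p$ is odd.

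**Index Terms.** AdamW, stationary distribution, low-rank Hessian, PAC-Bayes bound.

## 1 Introduction

AdamW [2] differs from $\ell_2$-Adam only in where the weight decay enters. Zhou et al. [1] explain its better generalization by modeling each algorithm with a stochastic differential equation (SDE) and using the stationary law as a PAC-Bayes posterior. For Hessian $H$, batch size $b$ and $Q=\operatorname{diag}(H)^{-1/2}$, their covariances for AdamW and $\ell_2$-Adam are
$$\frac{\eta}{2b}(QH+\lambda I)^{-1}QHQ\qquad\text{and}\qquad\frac{\eta}{2b}(QH+\lambda Q)^{-1}QHQ.\tag{1}$$
Their bounds contain $-\log\det$ of these matrices. They attribute the advantage of AdamW to small Hessian eigenvalues, which make up over 99% of the spectra they measure.

However, (1) degenerates in exactly these directions. If $H$ has rank $r<d$, so do both matrices, and both bounds are infinite. The further approximation $Q\approx H^{-1/2}$ in [1] instead predicts an unbounded advantage for AdamW as an eigenvalue tends to zero. So we ask: *how much do the two algorithms really fluctuate in the flat directions, and how large is the gap between their bounds?*

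Our contributions are as follows.

1. We expand the limiting noise covariance of the discrete algorithms in Hadamard powers of the feature correlation matrix. The first term gives the AdamW formula in (1). The second comes from the fluctuation of AdamW's dynamic regularizer. It survives as $\beta_2\to0$, and $\ell_2$-Adam does not have it.
2. We prove matching upper and lower bounds on every plateau of the covariance spectrum.
3. We determine both log-determinants up to $O(d)$. The gap between them is governed by the parity of $\lceil\log d/\log r\rceil$.

## 2 Related Work

**Stationary fluctuations.** Mandt et al. [3] derived Gaussian stationary laws for SGD, and [1], [4] did so for SDE models of AdamW. Barakat and Bianchi [5] proved a central limit theorem (CLT) for Adam in which the fluctuations of the second moment have no effect on the parameters. Gao and Tan [6] gave a stochastic-approximation CLT for AdamW. For fixed momentum parameters, Dereich and Jentzen introduced the Adam vector field and proved a CLT for averaged Adam by a martingale–coboundary decomposition [7]. Our preparatory Theorem 1 uses that field and that technique. Our main results concern the spectrum of the limiting covariance.

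**Flat directions and noise reshaping.** Adaptive methods can leave the span of the data [8], and Adam drifts along manifolds of minimizers [9]. Closest in spirit is the work of Xiao et al. [10], who showed that signSGD applies an entrywise arcsine to the noise correlations. They assume a well-conditioned data covariance, and signSGD has no second-moment memory. Staircases at powers of the dimension are familiar from inner-product kernels [11], and we borrow that viewpoint. To our knowledge, the exponents of $\beta_2$ and their dependence on the form of weight decay are new.

## 3 Notation and Preliminaries

We use the multivariate form of the least squares problem in [1, Theorem 1]. In it, the approximation of [1] that the gradient noise has covariance $H/b$ is exact.

**Assumption 1.** The loss is $F(x)=\mathbb E_{\xi\sim\mathcal N(0,I_r)}\frac12\|A(x-x_*)-\xi\|^2$, where $A\in\mathbb R^{r\times d}$ has rank $r$ and nonzero columns $a_i$. Also $\lambda,\delta>0$ and $0<\beta_2\le\beta_1<1$.

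Put $H=A^\top A$, $s_i=\|a_i\|/\sqrt b$, $e_i=a_i/\|a_i\|$ and $R_{ii'}=\langle e_i,e_{i'}\rangle$. We write $\circ$ for the entrywise product and $R^{\circ q}$ for the entrywise power. The minibatch noise is $\zeta_k=b^{-1/2}A^\top\mathbf z_k$ with i.i.d. $\mathbf z_k\sim\mathcal N(0,I_r)$. From a fixed $x_0$ and $m_{-1}=n_{-1}=0$, both algorithms compute $g_k=G(x_k)+\zeta_k$ and
$$m_k=(1-\beta_1)m_{k-1}+\beta_1g_k,\quad n_k=(1-\beta_2)n_{k-1}+\beta_2g_k^2,\quad x_{k+1}=(1-\eta\lambda_0)x_k-\frac{\eta\, m_k}{\sqrt{n_k+\delta}}.$$
AdamW has $G=\nabla F$ and $\lambda_0=\lambda$, while $\ell_2$-Adam has $G(x)=\nabla F(x)+\lambda x$ and $\lambda_0=0$. In this convention the usual defaults are $\beta_1=0.1$ and $\beta_2=0.001$.

With $\alpha_t=\beta_1(1-\beta_1)^t$ and $\omega_t=\beta_2(1-\beta_2)^t$, define coordinatewise
$$\Psi(y_0,y_1,\dots)=\frac{\sum_t\alpha_ty_t}{\sqrt{\delta+\sum_t\omega_ty_t^2}},\qquad u_k(\nu)=\Psi(\nu+\zeta_k,\nu+\zeta_{k-1},\dots),\qquad U(\nu)=\mathbb E\,u_0(\nu),$$
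where the noise is extended to $k\in\mathbb Z$. The mean update direction is $h(x)=U(G(x))+\lambda_0x$. The *long-run covariance* of a stationary sequence $(u_k)$ is $\lim_T T^{-1}\operatorname{Cov}(\sum_{k=1}^Tu_k)$.

## 4 Stationary Distribution Analysis

### 4.1 Gaussian Limit

**Theorem 1.** Under Assumption 1, for each algorithm $h$ has a unique zero $\bar x$. Let $\mu=G(\bar x)$, let $P=\operatorname{diag}(U_i'(\mu_i))\succ0$, and let $K$ be the long-run covariance of $(u_k(\mu))$. Let $M$ solve
$$BM+MB^\top=K,\qquad B=PH+\lambda\Lambda,\tag{2}$$
where $\Lambda=I$ for AdamW and $\Lambda=P$ for $\ell_2$-Adam. If $T\ge\eta^{-2}$ and $\tau$ is an independent uniform index in $\{0,\dots,T-1\}$, then $(x_\tau-\bar x)/\sqrt\eta$ converges in law to $\mathcal N(0,M)$ as $\eta\to0$.

Appendix B.1 contains the proof. Notice that $\mu=0$ for $\ell_2$-Adam, whereas $U(\mu)=-\lambda\bar x$ for AdamW. Thus AdamW keeps normalizing a gradient with nonzero mean. This difference produces the parity law.

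### 4.2 Results on the Noise Covariance

Let $v_i=(\delta+\mu_i^2+s_i^2)^{1/2}$, $\theta_i=\mu_i/v_i$ and $\sigma_i=s_i/v_i$.

**Theorem 2.** Under Assumption 1, there are matrices $\Gamma_q\succeq0$ with
$$K=\tfrac1bPHP+\sum_{q\ge2}\Gamma_q\circ R^{\circ q}.$$
For $\ell_2$-Adam, $\Gamma_q=0$ for all even $q$. As $\beta_2\to0$, with constants depending only on $\beta_1$,
$$\big(K-\tfrac1bPHP\big)_{ii'}=\begin{cases}\frac{\lambda^2}2\,\sigma_i^2\bar x_i\,\sigma_{i'}^2\bar x_{i'}\,R_{ii'}^2+O(\sqrt{\beta_2})&\text{for AdamW},\\ O(\beta_2)&\text{for }\ell_2\text{-Adam}.\end{cases}$$

Appendix B.2 contains the proof. For AdamW, the term $PHP/b$ contributes $\frac1{2b}(PH+\lambda I)^{-1}PHP$ to $M$, because this matrix is symmetric. After scaling by $\eta$, this is (1) with $P$ in place of $Q$.

The next term also has a simple meaning. AdamW follows the dynamic loss $F(x)+\frac\lambda2\sum_i\sqrt{n_{k,i}+\delta}\,x_i^2$ of [1], and the weights of this penalty are noisy. A longer memory makes their fluctuations smaller but also slower, so their accumulated effect does not vanish.

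### 4.3 Results on the Spectrum

**Assumption 2.** For some $\kappa\ge1$, we have $s_i,\lambda\in[1/\kappa,\kappa]$ and $\delta\le\kappa$. For AdamW, the numbers $|\mu_i|$ have quadratic mean at most $\kappa$ and geometric mean at least $1/\kappa$.

The last condition says that weight decay is active in a typical coordinate. No lower bound on $\delta$ is needed. For an integer $p\ge2$, set
$$j=\lceil p/2\rceil-1\ \text{ for AdamW},\qquad j=\lfloor p/2\rfloor\ \text{ for }\ell_2\text{-Adam}.\tag{3}$$
Let $\operatorname{eig}_1\ge\operatorname{eig}_2\ge\cdots$ denote eigenvalues. Then $\operatorname{Tail}_k(M)=\sum_{i>k}\operatorname{eig}_i(M)$ is the variance left after removing $k$ principal components. Let $N_p=d^2/\|R^{\circ p}\|_F^2$ be the effective rank of $R^{\circ p}$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $p\ge2$. There are $\beta_0,c,C>0$, depending only on $(p,\beta_1,b,\kappa)$, such that for $\beta_2\le\beta_0$,
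$$\operatorname{Tail}_k(M)\le Cd\beta_2^{\,j}\quad\text{if }k\ge Cr^{p-1}\log\tfrac1{\beta_2},\qquad\quad\operatorname{Tail}_k(M)\ge cd\beta_2^{\,j}\quad\text{if }k+r\le\tfrac{N_p}{16}.$$

Appendix B.3 contains the proof. Random features have $N_p\gtrsim\min(d,r^p)$ by Proposition 1 below. For $k\ll d$, the order of $\operatorname{Tail}_k(M)/d$ is then as follows.

| | $r\ll k\ll r^2$ | $r^2\ll k\ll r^3$ | $r^3\ll k\ll r^4$ | $r^4\ll k\ll r^5$ |
|---|---|---|---|---|
| Formula (1) | $0$ | $0$ | $0$ | $0$ |
| AdamW | $1$ | $\beta_2$ | $\beta_2$ | $\beta_2^2$ |
| $\ell_2$-Adam | $\beta_2$ | $\beta_2$ | $\beta_2^2$ | $\beta_2^2$ |

In particular, AdamW spreads a constant fraction of its variance over about $r^2$ directions, although its gradient noise has rank $r$.

## 5 Generalization Analysis

### 5.1 Results on the Log-Determinant

Tail sums do not control the smallest eigenvalues, which matter for the determinant. The next theorem does.

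**Theorem 4.** In the setting of Theorem 3, suppose also that
$$d\ge r^{p-1}\log^2\tfrac1{\beta_2}\qquad\text{and}\qquad\det R^{\circ p}\ge\kappa^{-d}.\tag{4}$$
Then $\operatorname{tr}M\le Cd$ and
$$\frac1d\sum_{i=1}^d\Big|\log\frac{\operatorname{eig}_i(M)}{\beta_2^{\,j}}\Big|\le C.$$
In particular, $-\log\det M=jd\log\frac1{\beta_2}+O(d)$.

Appendix C.1 contains the proof. The rank of $R^{\circ p}$ is at most $\binom{r+p-1}{p}$, so (4) forces $d\le\binom{r+p-1}p$. Random data satisfy our hypotheses all the way up to this limit.

**Proposition 1.** Let $r\le d\le\binom{r+p-1}p$, and let the $a_i$ be independent and uniform on the unit sphere. Fix $w\in\mathbb R^r$ with $\|w\|^2=r$. Almost surely there is a target $x_*$ for which AdamW has residual $A(\bar x-x_*)=w$. For every $\epsilon>0$ there is $\kappa=\kappa(\epsilon,p,b,\lambda,\delta)$ such that, with probability at least $1-\epsilon$, Assumption 2 holds, $\det R^{\circ p}\ge\kappa^{-d}$, and $N_l\ge\min(d,r^l)/\kappa$ for all $l\le p$.

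Appendix C.2 contains the proof. For large $r$, Theorem 4 therefore covers $d\approx r^a$ for every non-integer $a>1$, with $p=\lceil a\rceil$.

### 5.2 Comparison with $\ell_2$-Regularized Adam

Following [1], we take the Gaussian limit $\mathcal N(\bar x,\eta M)$ as the posterior and $\mathcal N(0,\rho I)$ as the prior. The PAC-Bayes bound in [1] is an increasing function of their Kullback–Leibler divergence, which we denote by $\mathrm{KL}$.

**Corollary 1.** In the setting of Theorem 4, let $\eta\le1$ and $\rho\ge1/\kappa$. Each algorithm has $\mathrm{KL}=\frac d2\big(\log\frac\rho\eta+j\log\frac1{\beta_2}+O(1)\big)$. Hence
$$\mathrm{KL}_{\ell_2\text{-Adam}}-\mathrm{KL}_{\text{AdamW}}=\begin{cases}\frac d2\log\frac1{\beta_2}+O(d),&p\text{ even},\\ O(d),&p\text{ odd},\end{cases}$$
with constants depending only on $(p,\beta_1,b,\kappa)$.

Appendix C.3 contains the proof. For even $p$ and small $\beta_2$, this establishes the ordering proposed in [1] for the actual diagonal preconditioner and a singular Hessian. For odd $p$, the leading terms cancel.

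The advantage comes from $\mu\neq0$ rather than from the drift matrix $B$. Indeed, if $x_*=0$, then AdamW also has $\mu=0$, and the same proofs give it the exponents of $\ell_2$-Adam.

The comparison has three limitations. The limit $\eta\to0$ is taken first, with the problem and $\beta_2$ fixed. The weight decay is of constant order, so tunings in which it vanishes with $\beta_2$ are not covered. Finally, as in [1], we compare bounds for Gaussian posteriors, which need not order the test risks.

## 6 Conclusion

Both algorithms move noise into directions where the covariances (1) vanish. The amount is a power of $\beta_2$, set by the polynomial degree needed to reach those directions. The noise of $\ell_2$-Adam contains only odd degrees, while that of AdamW also contains even ones. This determines their spectra and the leading gap between their PAC-Bayes complexities. State-dependent noise, and learning rates comparable to $\beta_2$, remain to be studied.

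---

The appendices are arranged as follows. Appendix A states the auxiliary lemmas. Appendices B and C prove the results of Sections 4 and 5, and Appendix D proves the lemmas. We write $\beta=\beta_2$ throughout.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** With $C=C(\beta_1,\beta,\delta)$, we have $|\Psi|\le C$, $|\partial_t\Psi|\le C\sqrt{\omega_t}$ and $|\partial_t\partial_{t'}\Psi|\le C\sqrt{\omega_t\omega_{t'}}$. Each $U_i$ is odd. With $y_t=\nu+\zeta_{-t,i}$, $n=\sum\omega_ty_t^2$ and $\tilde m=\sum\omega_ty_t$,
$$U_i'(\nu)\ge\mathbb E\frac{\delta+(n-\tilde m^2)/2}{(\delta+n)^{3/2}}>0.$$

Now let $(z_k)$ be i.i.d. scalar standard normals. For $f=f(z_0,z_{-1},\dots)$, let $f_{(k)}=f(z_k,z_{k-1},\dots)$, and let $\partial_t$ differentiate in $z_{-t}$. Let $\Pi_q$ project onto the Hermite polynomials of total degree $q$. On $\mathcal D=\{f\in L^2:\sum_t\|\partial_tf\|_2<\infty\}$ define
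$$\langle f,f'\rangle_*=\sum_{k\in\mathbb Z}\operatorname{Cov}(f,f'_{(k)}).$$
Then $\|f\|_*^2$ is the long-run variance of $(f_{(k)})$.

**Lemma 2.** We have $\|f\|_*\le\sum_t\|\partial_tf\|_2$, and the $\Pi_q$ are mutually orthogonal projections for $\langle\cdot,\cdot\rangle_*$. If each $f_i\in\mathcal D$ is evaluated on the sequence $(\langle e_i,\mathbf z_k\rangle)_k$, the resulting vector has long-run covariance
$$\mathcal K[f]_{ii'}=\sum_{q\ge1}\langle\Pi_qf_i,\Pi_qf_{i'}\rangle_*R_{ii'}^q.$$

Define
$$X=\sum_t\alpha_tz_{-t},\qquad Y=\sum_t\omega_tz_{-t},\qquad Z=\sum_t\omega_t(z_{-t}^2-1).$$
A *monomial* is a nonconstant product $X^\varepsilon Y^kZ^l$ with $\varepsilon\in\{0,1\}$. Its *degree* is $\varepsilon+k+2l$, and its *order* is $\varepsilon+k+l-1$. Thus
$$\text{degree}=2\cdot\text{order}+2-\varepsilon-k.\tag{5}$$
Let $W_q=Z^{q/2}$ for even $q$, and $W_q=XZ^{(q-1)/2}$ for odd $q$. This monomial has degree $q$ and order $\lfloor(q-1)/2\rfloor$.

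In the next two lemmas $\beta\le\beta_0$. The constants $\beta_0,c,C$ depend only on $\beta_1$ and the degrees involved.

**Lemma 3.** A monomial $W$ of order $o$ satisfies $\|W\|_*^2\le C\beta^{o}$. Moreover, $\|\Pi_qW_q\|_*^2\ge c\beta^{\lfloor(q-1)/2\rfloor}$.

Dropping the index $i$, a coordinate of $u_0(\mu)$ equals
$$f=(\theta+\sigma X)(1+\Delta)^{-1/2},\qquad\Delta=2\theta\sigma Y+\sigma^2Z,\qquad\theta^2+\sigma^2\le1.\tag{6}$$

**Lemma 4.** Let $q\ge1$ and $j=\lfloor(q-1)/2\rfloor$.

(a) We can write $f=f^{\rm low}+f^{\rm rem}$ with $\|f^{\rm rem}\|_*\le C\sigma\beta^{j/2}$. Here $f^{\rm low}$ consists of the constant and the monomials of order less than $j$ in the Taylor expansion of (6). If $\theta=0$, only monomials $XZ^l$ occur. In particular, $\|f\|_*\le C\sigma$.

(b) Put $\vartheta=\theta\sigma^q$ if $q$ is even. If $q$ is odd, assume $\theta=0$ and put $\vartheta=\sigma^q$. Then
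$$\Big\|\Pi_qf-\tbinom{-1/2}{\lfloor q/2\rfloor}\vartheta\,\Pi_qW_q\Big\|_*\le C|\vartheta|\beta^{(j+1)/2}.$$

(c) We have $|U(\mu)-\theta|\le C\sqrt\beta$ and $c\sigma^2/v\le U'(\mu)\le C/v$.

## Appendix B: Proofs of the Main Results in Section 4

### B.1 Proof of Theorem 1

In this proof, constants may depend on everything except $\eta$ and $T$. Write $y=x-\bar x$.

**Step 1. A Lyapunov function.** We find a positive definite quadratic form $V$ with
$$\langle\nabla V(y),h(x)\rangle\ge c\min(\|y\|,\|y\|^2).$$
This also shows that the zero of $h$ is unique.

For $\ell_2$-Adam, take $\bar x=(H+\lambda I)^{-1}Hx_*$ and $V=\frac12y^\top(H+\lambda I)y$. Then $\nabla V=G(x)$, and Lemma 1 gives the inequality.

For AdamW, Brouwer's theorem applied to the bounded map $-U(G(\cdot))/\lambda$ gives $\bar x$. We have $h=\phi+\lambda y$ with $\phi=U(\mu+Hy)-U(\mu)$. By Lemma 1, $\langle\phi,Hy\rangle\ge0$ and $\|\phi\|^2\le Cy^\top Hy$. Hence
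$$\langle Hy,h\rangle\ge\lambda y^\top Hy,\qquad\langle y,h\rangle\ge\tfrac\lambda2\|y\|^2-C_1y^\top Hy,$$
and $V=\frac12\|y\|^2+\frac{C_1}{2\lambda}y^\top Hy$ works.

In both cases $\Phi=\sqrt{1+V}$ has bounded gradient and Hessian, and $\langle\nabla\Phi,h\rangle\ge c\min(1,\|y\|^2)$.

**Step 2. Martingale decomposition.** Let $\mathcal F_k$ be generated by $(\mathbf z_l)_{l\le k}$, and set
$$\pi_k(\nu)=\sum_{l\ge k}\mathbb E[u_l(\nu)-U(\nu)\mid\mathcal F_{k-1}],\qquad D_k=u_k-U+\pi_{k+1}-\pi_k.$$
Resample the noise before time $k$ and apply Lemma 1. This bounds the $l$-th summand and its $\nu$-derivative by $C\sum_{t>l-k}\sqrt{\omega_t}(1+\|\zeta_{l-t}\|)$. So $\pi_k$, $D_k$ and their derivatives are bounded, uniformly in $\nu$, by a stationary sequence $L_k$ with all moments finite. Also $\mathbb E[D_k(\nu)\mid\mathcal F_{k-1}]=0$. Since the $\pi$-terms telescope, $\operatorname{Cov}D_k(\mu)=K$.

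For $\eta\lambda\le1$, boundedness of $\Psi$ implies that $\lambda_0x_k$ and $h(x_k)$ are bounded and that $\|x_{k+1}-x_k\|\le C\eta$. Put $\nu_k=G(x_k)$. Lemma 1 gives
$$\big\|m_k/\sqrt{n_k+\delta}-u_k(\nu_k)\big\|_{L^2}\le C\eta\sum_tt\sqrt{\omega_t}+C(1+k)(1-\beta)^{k/2}\le C\eta$$
for $k\ge k_0=\lceil1/\eta\rceil$. Therefore the $\mathcal F_{k-1}$-measurable vector $\tilde y_k=y_k-\eta\pi_k(\nu_k)$ satisfies
$$\tilde y_{k+1}=\tilde y_k-\eta h(x_k)-\eta D_k(\nu_k)+\eta^2E_k,\qquad\mathbb E\|E_k\|^2\le C.\tag{7}$$

**Step 3. Concentration.** Taylor's formula, Step 1 and (7) give
$$\mathbb E\Phi(\tilde y_{k+1})\le\mathbb E\Phi(\tilde y_k)-c\eta\,\mathbb E\min(1,\|y_k\|^2)+C\eta^2.$$
Since $\mathbb E\Phi(\tilde y_{k_0})\le C$ and $T\ge\eta^{-2}$, summation yields $\sum_{k_0\le k<T}\mathbb E\min(1,\|y_k\|^2)\le C\eta T$.

Let $J=\lceil\eta^{-1}\log^2\eta\rceil$. We condition on $\tau\ge k_0+J$, an event whose probability tends to one. Then
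$$\mathbb E\min(1,\|y_{\tau-l}\|^2)\le C\eta\qquad(0\le l\le J).\tag{8}$$
A union bound over a grid of spacing $c/\eta$ shows that $\max_{l\le J}\|y_{\tau-l}\|\le2$ with probability $1-O(\eta\log^2\eta)$. On this event, $\|h(x_k)-B\tilde y_k\|\le C\min(1,\|y_k\|^2)+C\eta L_k$ throughout the window.

**Step 4. Linearization.** The matrix $B$ is similar to $P^{1/2}HP^{1/2}+\lambda\Lambda\succ0$. So $\|(I-\eta B)^l\|\le Ce^{-c\eta l}$, and (2) has the unique solution $M=\int_0^\infty e^{-tB}Ke^{-tB^\top}dt$.

Unroll (7) over the window, with $B\tilde y_k$ in place of $h(x_k)$. By (8), the initial term, the linearization errors and the $E_k$ contribute $O_{\mathbb P}(\eta)$. Next, $\|D_k(\nu_k)-D_k(\mu)\|\le CL_k\min(1,\|y_k\|)$. Given $\tau$, these are martingale differences. By (8) and Cauchy–Schwarz, their contribution has second moment $O(\eta^{3/2})$. Thus
$$y_\tau/\sqrt\eta=-\sqrt\eta\sum_{l=1}^J(I-\eta B)^{l-1}D_{\tau-l}(\mu)+o_{\mathbb P}(1).$$
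The law of the sum does not depend on $\tau$. Its conditional covariances add up to $M+o_{\mathbb P}(1)$, by the ergodic theorem and summation by parts. The fourth moments of its terms add up to $O(\eta)$. The martingale CLT [12, Corollary 3.1] now gives the claim. ∎

### B.2 Proof of Theorem 2

Apply Lemma 2 to (6), and let $\Gamma_q$ be the Gram matrix of the $\Pi_qf_i$. We have $\Pi_1f_i=\sum_t\mathbb E[\partial_tf_i]z_{-t}$ and $\sum_t\mathbb E\,\partial_tf_i=s_iP_{ii}$. Hence $\Gamma_1\circ R=PHP/b$. If $\mu=0$, then $f_i$ is odd in $z$, so its even projections vanish.

Lemma 4(a) with $j=1$ gives $f^{\rm low}=\theta+\sigma X-\theta^2\sigma Y-\frac12\theta\sigma^2Z$. So the part of $f$ of degree at least two is within $C\sqrt\beta$ of $-\frac12\theta\sigma^2Z$ in $\|\cdot\|_*$. Now use $\|Z\|_*^2=2$. For $\ell_2$-Adam we have $\theta_i=0$. For AdamW, Lemma 4(c) gives $\theta_i=-\lambda\bar x_i+O(\sqrt\beta)$. ∎

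### B.3 Proof of Theorem 3

Choose $q\in\{p,p+1\}$ even for AdamW and odd for $\ell_2$-Adam. Then (3) reads $j=\lfloor(q-1)/2\rfloor$. For a positive semidefinite matrix, $\operatorname{Tail}_k$ is the least trace of a compression to a subspace of codimension at most $k$.

**Step 1. Basic estimates.** Assumption 2 gives $v_i\ge1/\kappa$ and $\sum v_i\le Cd$. By Lemma 4(c), $P\preceq CI$. When $\mu=0$, also $P\succeq cI$. So for both algorithms, $cI\preceq\Lambda\preceq CI$ and $P^{-1}\Lambda\succeq cI$. Therefore
$$c\operatorname{tr}M\le2\operatorname{tr}(HM)+2\lambda\operatorname{tr}(P^{-1}\Lambda M)\overset{①}{=}\operatorname{tr}(P^{-1}K)\overset{②}{\le}C\sum_iv_i\le Cd,\tag{9}$$
where ① follows from (2), and ② uses $K_{ii}\le C\sigma_i^2$ and $P_{ii}\ge c\sigma_i^2/v_i$. Equation (2) also gives
$$w^\top Kw=2\lambda\,w^\top\Lambda Mw\qquad\text{for }w\in\ker(HP).\tag{10}$$

**Step 2. Upper bound.** By (5) and Lemma 4(a), the monomials in $f_i^{\rm low}$ have degree at most $2j$, and at most $2j-1$ when $\mu=0$. For both algorithms this bound equals $q-2\le p-1$.

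Fix one such monomial $W$, with coefficient $t_i$ in coordinate $i$. By Lemma 2, its long-run covariance is
$$\operatorname{diag}(t)\Big(\sum_{1\le l\le p-1}\|\Pi_lW\|_*^2R^{\circ l}\Big)\operatorname{diag}(t),$$
which has rank at most $pr^{p-1}$. Let $S_0$ be the intersection of $\ker(HP)$ with the kernels of these boundedly many matrices. Its codimension is at most $Cr^{p-1}$.

Put $K'=\mathcal K[f^{\rm rem}]$, so that $\operatorname{tr}K'\le Cd\beta^j$. Since $f\mapsto(w^\top\mathcal K[f]w)^{1/2}$ is a seminorm, $w^\top Kw=w^\top K'w$ for $w\in S_0$.

We transfer this to $M$ by the Cayley iteration used for low-rank Lyapunov equations [13]. Let $\Theta=(I-\Lambda)(I+\Lambda)^{-1}$, so $\|\Theta\|\le1-c$. If $w=(I+\Lambda)^{-1}y\in S_0$, then (10) gives
$$y^\top My-(\Theta y)^\top M(\Theta y)=4w^\top\Lambda Mw=\tfrac2\lambda w^\top K'w.$$
Choose $1\le J\le C\log\frac1\beta$ with $\|\Theta\|^{2J}\le\beta^j$, and let
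$$S=\{y:(I+\Lambda)^{-1}\Theta^ly\in S_0\text{ for }0\le l<J\}.$$
This subspace has codimension at most $CJr^{p-1}$. Telescope the identity, sum over an orthonormal basis of $S$, and use (9):
$$\operatorname{tr}(M|_S)\le\frac2\lambda\sum_{l<J}\|\Theta\|^{2l}\operatorname{tr}K'+\|\Theta\|^{2J}\operatorname{tr}M\le Cd\beta^j.$$

**Step 3. Lower bound on $K$.** Let $\gamma_i=\langle\Pi_qf_i,\Pi_qW_q\rangle_*/\|\Pi_qW_q\|_*$. Cauchy–Schwarz gives $\Gamma_q\succeq\gamma\gamma^\top$. The Schur product theorem and Lemmas 3 and 4(b) then give, for small $\beta_0$,
$$K\succeq\operatorname{diag}(\gamma)R^{\circ q}\operatorname{diag}(\gamma),\qquad|\gamma_i|\ge c|\vartheta_i|\beta^{j/2}.\tag{11}$$
We have $|\vartheta_i|\le1$. Assumption 2 and $\sum\log v_i\le\sum v_i\le Cd$ imply
$$\sum_i\log(1/|\vartheta_i|)\le Cd.\tag{12}$$
Hence $|\vartheta_i|\ge c$ on a set $\mathcal I$ of at least $d/2$ indices. For $k'\le N_p/16$,
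$$\operatorname{Tail}_{k'}(K)\overset{①}{\ge}c\beta^j\operatorname{Tail}_{k'}(R^{\circ q}_{\mathcal I\mathcal I})\overset{②}{\ge}c\beta^j\Big(\frac d2-\sqrt{k'}\,\|R^{\circ p}\|_F\Big)\ge\frac{cd\beta^j}4.$$
Here ① uses interlacing and (11), and ② uses $R_{ii}=1$, $|R_{ii'}|\le1$ and $q\ge p$.

**Step 4. Lower bound on $M$.** Let $M'$ be $M$ with its top $k$ eigenvalues set to zero. Let $S'$ be the intersection of $\ker(HP)$ with the span of the other $d-k$ eigenvectors. It has codimension at most $k+r$, and $Mw=M'w$ on it. By (10),
$$\operatorname{Tail}_{k+r}(K)\le\operatorname{tr}(K|_{S'})\le2\lambda\|\Lambda\|\operatorname{tr}M'\le C\operatorname{Tail}_k(M).$$
Step 3 with $k'=k+r$ finishes the argument. ∎

## Appendix C: Proofs of the Results in Section 5

### C.1 Proof of Theorem 4

The trace bound is (9). Let $\ell_i=\log(\operatorname{eig}_i(M)/\beta^j)$ and $k=\min(d,\lceil Cr^{p-1}\log\frac1\beta\rceil)$. Using $\log_+y\le y$, Theorem 3 and (4),
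$$\sum_i(\ell_i)_+\le\operatorname{tr}M+kj\log\tfrac1\beta+\beta^{-j}\operatorname{Tail}_k(M)\le Cd.$$

For the other direction we use two classical inequalities [14, Section 7.8]. Oppenheim's inequality states that $\det(S\circ S')\ge\det S\prod_iS'_{ii}$ for $S,S'\succeq0$. It gives $\det R^{\circ q}\ge\det R^{\circ p}$, so (4), (11) and (12) yield $\det K\ge c^d\beta^{jd}$.

The Ostrowski–Taussky inequality states that $\det S\ge\det\frac{S+S^\top}2$ for a real matrix with positive definite symmetric part. With $S=BM$, it gives $\det B\det M\ge\det(K/2)$. The eigenvalues of $B$ are positive, so $\det B\le(\operatorname{tr}B/d)^d\le C^d$. Hence $\sum_i\ell_i\ge-Cd$. The claim follows from $|\ell_i|=2(\ell_i)_+-\ell_i$. ∎

### C.2 Proof of Proposition 1

**Step 1. The target.** Set $\mu=A^\top w$ and $\bar x=-U(\mu)/\lambda$. Almost surely $A$ has rank $r$, so some $x_*$ solves $A(\bar x-x_*)=w$. Then $\bar x$ is the zero of $h$ for AdamW.

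Each $\mu_i$ has the law of $\sqrt r$ times the first coordinate of $\mathbf z/\|\mathbf z\|$, where $\mathbf z\sim\mathcal N(0,I_r)$. So $\mathbb E\mu_i^2=1$ and $\mathbb E\log_+(1/|\mu_i|)\le C$. Also $\mathbb ER_{ii'}^{2l}\le(2l-1)!!\,r^{-l}$ for $i\ne i'$, which gives $\mathbb E[1/N_l]\le1/d+(2l-1)!!\,r^{-l}$.

**Step 2. The determinant.** The matrix $R^{\circ p}$ is the Gram matrix of the $e_i^{\otimes p}$ in the space of symmetric tensors, whose dimension is $N=\binom{r+p-1}p\ge r^p/p!$. So $\det R^{\circ p}=\prod_i\mathrm{dist}_i^2$, where $\mathrm{dist}_i$ is the distance from $e_i^{\otimes p}$ to the span of its predecessors.

Given the predecessors, $\mathrm{dist}_i^2$ has the law of $\psi(\mathbf z)/\|\mathbf z\|^{2p}$. Here $\psi(\mathbf z)=\sum_l\langle T_l,\mathbf z^{\otimes p}\rangle^2$ for at least $N-i+1$ orthonormal symmetric tensors $T_l$. The top Hermite component of $\langle T_l,\mathbf z^{\otimes p}\rangle$ has variance $p!$, so $\mathbb E\psi\ge p!(N-i+1)$.

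For a nonnegative Gaussian polynomial of degree $2p$, the Carbery–Wright inequality [15] gives $\mathbb P(\psi\le t\,\mathbb E\psi)\le C_pt^{1/(2p)}$. Thus $\mathbb E\log\psi\ge\log\mathbb E\psi-C$. Since $\mathbb E\log\|\mathbf z\|^{2p}\le p\log r$,
$$\mathbb E\log\det R^{\circ p}\ge\sum_{i=1}^d\log\frac{N-i+1}N-Cd\ge\log\frac{d!}{d^d}-Cd\ge-(C+1)d.$$
Finally, apply Markov's inequality to $-\log\det R^{\circ p}\ge0$ and to the nonnegative quantities in Step 1. ∎

### C.3 Proof of Corollary 1

The divergence between the two Gaussians satisfies
$$2\,\mathrm{KL}=d\log\tfrac\rho\eta-\log\det M-d+(\eta\operatorname{tr}M+\|\bar x\|^2)/\rho.$$
By Theorem 4, it suffices to show $\|\bar x\|^2\le Cd$ for both algorithms. For the AdamW quantities $\bar x$ and $\mu$, Lemma 4(c) gives $\|\bar x\|_\infty\le C$. The center of $\ell_2$-Adam is $(H+\lambda I)^{-1}(H\bar x-\mu)$, whose norm is at most $\|\bar x\|+\|\mu\|/\lambda\le C\sqrt d$. ∎

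## Appendix D: Proofs of the Auxiliary Lemmas

### D.1 Proof of Lemma 1

In the variables $\hat y_t=\sqrt{\omega_t}y_t$, we have $\Psi=\langle a,\hat y\rangle/\sqrt{\delta+\|\hat y\|^2}$ with $a_t=\alpha_t/\sqrt{\omega_t}$. The vector $a$ is square summable because $(1-\beta_1)^2<1-\beta$. This function of $\hat y$ is bounded together with its first two derivatives, which gives the three bounds. Oddness of $U_i$ follows from the symmetry of the noise.

With $m=\sum\alpha_ty_t$, differentiation gives $U_i'=\mathbb E[(\delta+n-m\tilde m)(\delta+n)^{-3/2}]$. Let $\chi_t=\mathbb E[y_t^2(\delta+n)^{-3/2}]$. For $t<t'$, exchanging $y_t$ and $y_{t'}$ turns $n$ into $n'=n-(\omega_t-\omega_{t'})(y_t^2-y_{t'}^2)$. Hence
$$\chi_t-\chi_{t'}=\tfrac12\mathbb E\big[(y_t^2-y_{t'}^2)\big((\delta+n)^{-3/2}-(\delta+n')^{-3/2}\big)\big]\le0.$$
The tail sums of $(\alpha_t)$ are at most those of $(\omega_t)$, so $\sum\alpha_t\chi_t\le\sum\omega_t\chi_t=\mathbb E[n(\delta+n)^{-3/2}]$. The claim follows from $2m\tilde m\le\sum\alpha_ty_t^2+\tilde m^2$ and $\tilde m^2\le n$. ∎

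### D.2 Proof of Lemma 2

Expand $f=\sum_\nu\hat f(\nu)\mathsf h_\nu$ in the orthonormal Hermite basis. Since $\|\partial_tf\|_2^2=\sum_\nu\nu_t\hat f(\nu)^2$, Cauchy–Schwarz gives
$$\sum_{\nu\ne0}\big|\hat f(\nu)\,\widehat{f'_{(k)}}(\nu)\big|\le\sum_t\|\partial_tf\|_2\|\partial_{t+k}f'\|_2.$$
Summing over $k$ proves absolute convergence and the norm bound. Shifts preserve Hermite degree, which gives orthogonality. The formula for $\mathcal K$ follows from Mehler's identity: on standard normal sequences with sitewise correlation $\varrho$, the product $\mathsf h_\nu\mathsf h_{\nu'}$ has mean $\mathbf 1_{\nu=\nu'}\varrho^{|\nu|}$. ∎

### D.3 Proof of Lemma 3

**Step 1. Upper bound.** We have $\sum\omega_t^2\le\beta$. All moments of a Gaussian polynomial of fixed degree are comparable, so $\|X\|_m\le C_m$ and $\|Y\|_m+\|Z\|_m\le C_m\sqrt\beta$. Also $\sum_t\|\partial_tV\|_m\le C_m$ for $V\in\{z_0,X,Y,Z\}$.

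By Lemma 2 and Hölder's inequality, a product of these variables and their shifts, with at least $w$ factors of type $Y$ or $Z$, satisfies
$$\|\cdot\|_*\le C\beta^{(w-1)/2}.\tag{13}$$
This settles the case $\varepsilon=0$. Also $\|X\|_*=1$.

It remains to treat $X\phi$ with $\phi=Y^kZ^l$ and $w=k+l\ge1$. Let a prime denote the shift by $-1$, and put $a=(1-\beta_1)/\beta_1$. From $X=z_0-a(X-X')$ we get
$$X\phi=z_0\phi'+(z_0+aX')(\phi-\phi')-a(X\phi-X'\phi').$$
The first term is a martingale difference, so its seminorm is $\|\phi\|_2\le C\beta^{w/2}$. The last term telescopes and has seminorm zero.

In the middle term, substitute $Y=Y'+\beta(z_0-Y')$ and $Z=Z'+\beta(z_0^2-1-Z')$. Each resulting term is $\beta^i$, with $1\le i\le w$, times a product with at least $w-i$ factors $Y'$ or $Z'$. By (13), its seminorm is at most $C\beta^{(w+i-1)/2}\le C\beta^{w/2}$.

**Step 2. Lower bound.** Let $l=\lfloor q/2\rfloor$ and $N=\lceil1/\beta\rceil$, so that $\omega_t\ge\beta/4$ for $t<N$. The Hermite coefficients of $\Pi_qW_q$ are positive multiples of the top-degree coefficients of $W_q$, and hence are nonnegative. So discarding coefficients or lags can only decrease the series for $\|\Pi_qW_q\|_*^2$.

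For even $q$, keep $l!\sum_{t_1<\dots<t_l}\prod_i\omega_{t_i}(z_{-t_i}^2-1)$. Its variance is at least $\binom Nl(\beta/4)^{2l}\ge c\beta^l$. Its autocorrelation at lag $k\ge0$ is $(1-\beta)^{lk}$. Summing over $k$ gives $c\beta^{l-1}$.

For odd $q$, keep lag zero and the terms $z_0\prod_i(z_{-t_i}^2-1)$ with $1\le t_1<\dots<t_l<N$. They contribute at least $\beta_1^2\binom{N-1}l(\beta/4)^{2l}\ge c\beta^l$. ∎

### D.4 Proof of Lemma 4

**Step 1. Negative moments.** We have $1+\Delta=\sum_t\omega_tV_t$ with independent $V_t=1-\theta^2-\sigma^2+(\theta+\sigma z_{-t})^2$. For $u\ge0$, a Gaussian integral and $e^{-y}\le(1+2y)^{-1/2}$ give
$$\mathbb Ee^{-uV_t}\le(1+2u\sigma^2)^{-1/2}\exp\Big(-\frac{u(1-\sigma^2)}{1+2u\sigma^2}\Big)\le(1+2u)^{-1/2}=\mathbb Ee^{-uz_0^2}.$$
The function $y^{-m}$ is a positive mixture of the functions $e^{-uy}$. So for $N=\lceil1/\beta\rceil\ge4m$,
$$\mathbb E(1+\Delta)^{-m}\le\mathbb E\Big(\sum_t\omega_tz_{-t}^2\Big)^{-m}\le\mathbb E\Big(\frac{\chi^2_N}{4N}\Big)^{-m}\le8^m.\tag{14}$$

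**Step 2. Taylor remainder.** Let $L=q+2$, and write $(1+\Delta)^{-1/2}=\sum_{l<L}\binom{-1/2}l\Delta^l+\varphi(\Delta)$. For $i\le2$,
$$|\varphi^{(i)}(\Delta)|\le C|\Delta|^{L-i}\max\big(1,(1+\Delta)^{-L-1/2}\big).$$
With (14) and $\|\Delta\|_m\le C_m\sigma\sqrt\beta$, this gives $\|\varphi^{(i)}(\Delta)\|_4\le C(\sigma\sqrt\beta)^{L-i}$. The remainder $\mathcal R_\theta=(\theta+\sigma X)\varphi(\Delta)$ satisfies
$$\partial_t\mathcal R_\theta=\sigma\alpha_t\varphi(\Delta)+2\sigma\omega_t(\theta+\sigma X)(\theta+\sigma z_{-t})\varphi'(\Delta).$$
A further derivative in $\theta$ either removes a linear factor or replaces $\varphi^{(i)}$ by $2\sigma Y\varphi^{(i+1)}$. Hence, uniformly over $\theta^2+\sigma^2\le1$,
$$\sum_t\big(\|\partial_t\mathcal R_\theta\|_2+\|\partial_t\partial_\theta\mathcal R_\theta\|_2\big)\le C\sigma^L\beta^{(L-1)/2}\le C\sigma^q\beta^{(j+1)/2}.\tag{15}$$
By Lemma 2, this bounds $\|\mathcal R_\theta\|_*$. Moreover, $\mathcal R_\theta(-z)=-\mathcal R_{-\theta}(z)$, so the even part of $\mathcal R_\theta$ is $(\mathcal R_\theta-\mathcal R_{-\theta})/2$. Integrating (15) in $\theta$ bounds the seminorm of this part by $C|\theta|\sigma^q\beta^{(j+1)/2}$.

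**Step 3. Parts (a) and (b).** In the polynomial $f-\mathcal R_\theta$, the coefficient of $X^\varepsilon Y^kZ^l$ is a bounded constant times $\theta^{1-\varepsilon+k}\sigma^{\varepsilon+k+2l}$. Lemma 3 and (15) now give (a).

A monomial contributes to $\Pi_qf$ only if its degree is at least $q$ and has the parity of $q$. For even $q$, this makes $1-\varepsilon+k$ odd, so its coefficient is at most $C|\theta|\sigma^q$ in absolute value. By (5), every such monomial other than $W_q$ has order at least $j+1$. For odd $q$ and $\theta=0$, the contributing monomials are $XZ^l$ with $l\ge j$, and again only $W_q$ has order $j$. In both cases the coefficient of $W_q$ is $\binom{-1/2}{\lfloor q/2\rfloor}\vartheta$. Lemma 3 and Step 2 give (b).

**Step 4. Part (c).** By (14), $\|(1+\Delta)^{-1/2}-1\|_2\le C\sqrt\beta$, which gives $|U(\mu)-\theta|\le C\sqrt\beta$. Likewise,
$$vU'(\mu)=\mathbb E\big[\big(1+\Delta-(\theta+\sigma X)(\theta+\sigma Y)\big)(1+\Delta)^{-3/2}\big]\le C.$$
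For the lower bound, use Lemma 1 with $n-\tilde m^2=s^2(1+Z-Y^2)\ge0$. The event $|Y|,|Z|\le\frac14$ has probability at least $\frac12$. On it, $n-\tilde m^2\ge s^2/2$ and $\delta+n\le2v^2$. Hence $U'(\mu)\ge cs^2/v^3=c\sigma^2/v$. ∎
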